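# Optimal Tails for Off-Policy Comparisons and Gradients: No Objective Is Subgaussian in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Sampling (IS) estimates the value of a policy from logged data, and a smooth correction of its weights makes the estimate subgaussian and differentiable. A learning algorithm, however, uses its objective only through differences and gradients. We determine how well these can concentrate. Measure the error in the difference of two policy values in standard errors, and let $d$ be the linear dimension of the policy class. Up to universal constants in $u$, the optimal probability of an error above $u$ is $u^{-2}$ for $u\le d^{1/4}$, then $\exp(-\frac{u^4}{d}\log\frac{ed}{u^2})$ up to $u=d^{1/2}$, and $e^{-u^2}$ beyond. Thus, in high dimension, no estimator improves on vanilla IS and Chebyshev's inequality, although each comparison taken alone has a subgaussian estimator. A matrix version of the harmonic correction attains the last two regimes. Polynomial tails persist for every transitive ranking of the policies. We also give three-parameter families on which no objective has a gradient that beats the zero estimate, by more than a constant, in a given moment above the second. The same three regimes govern the marginals of multivariate mean estimators.

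## 1 Introduction

Logged interactions are often the only data on which a decision rule can be judged before deployment. *Off-policy evaluation* asks for the value of a *target* policy, given samples from a *behavioral* one. *Off-policy learning* asks for a good target. The usual route from the first problem to the second is to estimate every value by *importance sampling* (IS) and maximize the estimate.

Vanilla IS is heavy-tailed. Metelli, Russo and Restelli [1] proved that Chebyshev's inequality is tight for it. They proposed two requirements for a replacement: *subgaussian* concentration, for evaluation, and *differentiability*, for learning. Their harmonic weight correction meets both, and other corrected objectives have followed [4, 5].

The two requirements are meant to work together, but they concern different objects. An optimizer compares two policies or follows a gradient. For nearby policies, the errors of vanilla IS largely cancel, because the estimator is linear. A corrected estimator is nonlinear, and a bound on each of its values says nothing about this cancellation. Learning calls for one objective whose *increments* are subgaussian at their own scale. Any single increment can be estimated this well. The question is whether all these estimates can come from one function.

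We show that they cannot, and we find the best possible tail. After the definitions (Section 2), we extend the anticoncentration of vanilla IS to the increments of *every* estimator, and prove a similar bound for every ranking (Section 3). We then introduce a harmonic correction whose parameter is a matrix (Section 4). Together with vanilla IS, it matches the lower bound in every dimension and at every confidence level (Section 5). For gradients, we show that robust estimates exist but cannot in general be the gradient of an objective (Section 6). Earlier work is reviewed in Section 7, and all proofs are in Appendix A.

## 2 Preliminaries

**Importance Sampling.** Let $Q$ be a behavioral distribution on $\mathcal Y$. We observe i.i.d. pairs $(y_i,r_i)_{i\in[n]}$ with $y_i\sim Q$, $r_i\in[-1,1]$ and $\mathbb E[r_i\mid y_i]=f(y_i)$. We write $\|\cdot\|$ for the norm of $L^2(Q)$ and $|\cdot|$ for the Euclidean norm. Let $\mathcal P$ be a class of targets with weights $\omega_P=\mathrm dP/\mathrm dQ\in L^2(Q)$. The value of $P$ and its vanilla IS estimate are
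$$\mu(P)=\mathbb E_{y\sim P}[f(y)],\qquad \widehat\mu_{\rm IS}(P)=\frac1n\sum_{i\in[n]}\omega_P(y_i)r_i .$$
The harmonic correction of [1] replaces $\omega_P$ by $\omega_P/(1-\lambda+\lambda\omega_P)$. In a contextual bandit, $y$ is a context–action pair and $\omega_P$ is the ratio of the action probabilities.

**Increments.** An *estimator* is any map from the data to a function $\widehat\mu:\mathcal P\to\mathbb R$. It may be randomized, and it may depend on $Q$, $\mathcal P$, $n$ and the confidence level. Define
$$\mathrm{err}(P,P')=\big|\widehat\mu(P)-\widehat\mu(P')-\mu(P)+\mu(P')\big|,\qquad \mathrm{se}(P,P')=\frac{\|\omega_P-\omega_{P'}\|}{\sqrt n}.$$
For vanilla IS, Chebyshev's inequality gives $\mathbb P(\mathrm{err}>u\,\mathrm{se})\le u^{-2}$. We study this probability for a pair fixed in advance. No uniform convergence over $\mathcal P$ is requested. The *dimension* of $\mathcal P$ is that of the span of $\{\omega_P-\omega_{P'}:P,P'\in\mathcal P\}$ in $L^2(Q)$.

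**Rankings.** A *ranking* is a data-dependent, possibly randomized, strict partial order $\succ$ on $\mathcal P$. Every objective induces one, with or without a pessimistic penalty.

**The Tail Function.** For $d,u\ge1$, set
$$j=j_d(u)=\min\Big\{\max\Big\{1,\frac{u^4}{d}\Big\},\,u^2\Big\},\qquad T_d(u)=\Big(\frac{j}{eu^2}\Big)^{j}.$$
The map $x\mapsto(x/(eu^2))^x$ decreases on $(0,u^2]$, so $e^{-u^2}\le T_d(u)\le1/(eu^2)$.

| Range | $T_d(u)$ | Order of $u$ when $T_d(u)=\delta$ |
|---|---|---|
| $u\le d^{1/4}$ | $1/(eu^2)$ | $\delta^{-1/2}$ |
| $d^{1/4}\le u\le d^{1/2}$ | $\exp\big(-\frac{u^4}{d}\log\frac{ed}{u^2}\big)$ | $\big(dL/\log\frac{ed}{L}\big)^{1/4}$ |
| $u\ge d^{1/2}$ | $\exp(-u^2)$ | $\sqrt L$ |

Table 1: The three regimes, with $L=\log(1/\delta)$.

## 3 Anticoncentration of Every Estimator

Our first result is a lower bound that places no restriction on the form of the estimator.

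**Theorem 3.1.** *Let $d\ge1$ and $800\le u\le\sqrt n$. There are a two-action contextual bandit with a uniform behavioral policy, and a class $\mathcal P$ of dimension at most $d$ with weights in $[1/2,3/2]$, with the following property. For every estimator, there are deterministic rewards and $P,P'\in\mathcal P$ such that*
$$\mathbb P\Big(\mathrm{err}(P,P')>\frac{u}{800}\,\mathrm{se}(P,P')\Big)\ge T_d(u).$$

For $d\ge u^4$, the right-hand side is $1/(eu^2)$. Among dimension-free guarantees for increments, **Chebyshev's inequality for vanilla IS is therefore optimal** up to a constant. The restriction $u\le\sqrt n$ is natural, since the zero estimator always has $\mathrm{err}\le\sqrt n\,\mathrm{se}$.

For a single target, the correction of [1] removes the term of Bernstein's inequality that depends on the range of the weights. The theorem shows that this cannot be done for comparisons. With large weights, the resulting errors need not shrink with $n$ (Remark A.1).

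The mechanism is as follows. Take about $u^4$ contexts, so rare that only about $u^2$ of them appear in the data. The estimator must recognize that the best policy beats the worst one. It knows nothing about unseen contexts, so it must credit each seen context with about $1/n$. Two policies that differ in one context have a standard error of about $1/(un)$, and that context is seen with probability about $u^{-2}$. A nonlinear estimator could hide the credit in a few large jumps. The proof excludes this by testing pairs at every scale.

A polynomial bound remains if we only ask which of two policies is better.

**Theorem 3.2.** *Let $d\ge1$ and $800\le u\le\sqrt n$. There are a bandit and a class as in Theorem 3.1 with the following property. For every ranking, there are deterministic rewards and $P,P'\in\mathcal P$ such that*
$$\mu(P)-\mu(P')>\frac{u}{800}\,\mathrm{se}(P,P')\qquad\text{and}\qquad\mathbb P(P\not\succ P')\ge\min\big\{T_d(u),(eu^2)^{-2}\big\}.$$

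For $u^4\ge3d$, the minimum equals $T_d(u)$. A single pair has dimension one, so it can be compared with subgaussian error by Theorem 5.1 below. It follows that subgaussian pairwise decisions are necessarily *intransitive* in high dimension. In particular, maximizing one objective cannot give subgaussian regret on all two-element sets of candidates.

## 4 Matrix Harmonic Correction of Importance Sampling

Theorem 3.1 leaves room for improvement when $u\ge d^{1/4}$. To use it, we must shrink samples on which *differences* of weights are large relative to their norm, even if the weights themselves are moderate.

Let $\phi:\mathcal Y\to\mathbb R^d$ be an orthonormal basis of the span of the weight differences, and put $\varphi_i=\phi(y_i)/\sqrt n$.

**Definition 4.1.** *For $\beta>0$, let*
$$M\in\arg\max_{M\succeq0}\ \sum_{i\in[n]}\log(1+\varphi_i^\top M\varphi_i)-\beta\operatorname{tr}M .$$
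*The matrix harmonic estimator is*
$$\widehat\mu_\beta(P)=\frac1n\sum_{i\in[n]}w_i\,\omega_P(y_i)\,r_i,\qquad w_i=\frac1{1+\varphi_i^\top M\varphi_i}.$$

The matrix $M$ plays the role of the scalar $\lambda$ of [1], and is chosen by a concave program. The construction requires the inner products of the weight differences under $Q$, as the optimal $\lambda$ requires the second moment of the weight.

**Lemma 4.1.** *The maximum is attained and the $w_i$ are unique. Moreover:*

*(i) $\sum_i w_i\varphi_i\varphi_i^\top\preceq\beta I$;*

*(ii) $\sum_i(1-w_i)=\beta\operatorname{tr}M$.*

Point (i) limits the influence of any small group of samples on any increment. Point (ii) lets us bound the discarded mass.

## 5 Optimal Concentration of Increments

**Concentration Inequality.** The following result matches Theorem 3.1.

**Theorem 5.1.** *Let $\mathcal P$ have dimension at most $d$, and let $u\ge1$. Use vanilla IS if $u<d^{1/4}$. Otherwise, use $\widehat\mu_\beta$ with $\beta=48u^2/j_d(u)$. For every reward distribution and all $P,P'\in\mathcal P$,*
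$$\mathbb P\big(\mathrm{err}(P,P')>80\,u\,\mathrm{se}(P,P')\big)\le T_d(u).$$

The weights need only be square-integrable. The induced ranking also matches Theorem 3.2 when $u^4\ge3d$.

**Differentiability.** The factors $w_i$ do not depend on the target. Hence $\widehat\mu_\beta$ is linear in $P$ and as smooth as the policy parametrization. Nonlinearity in the target brings no gain in the worst case over classes of dimension $d$.

**Mean Estimation.** Subgaussian estimators of a mean vector control the norm of the error [10]. One may ask whether the error can have subgaussian *marginals*, as it does for the average of Gaussian data. Our two bounds answer this question.

**Corollary 5.1.** *Consider $n$ i.i.d. copies of $X\in\mathbb R^d$ with $\mathbb E[XX^\top]\preceq I$. For every $u\ge1$, there is an estimator $\widehat m$ such that, for every such law and every unit vector $v$,*
$$\mathbb P\big(|\langle v,\widehat m-\mathbb EX\rangle|>80u/\sqrt n\big)\le T_d(u).$$
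*If $800\le u\le\sqrt n$, then for every estimator there are such a law and a unit vector $v$ with*
$$\mathbb P\big(|\langle v,\widehat m-\mathbb EX\rangle|>u/(800\sqrt n)\big)\ge T_d(u).$$

## 6 Concentration of Gradients

We now measure the error of the whole gradient in Euclidean norm. Consider a smooth family $(P_\theta)$ with $\nabla\mu(\theta)=\mathbb E[\nabla\omega_\theta(y)\,r]$, and let $\sigma(\theta)^2=\mathbb E_Q|\nabla\omega_\theta|^2$. The zero estimate has error at most $\sigma(\theta)$. The gradient of vanilla IS has root mean squared error at most $\sigma(\theta)/\sqrt n$. Higher moments can be controlled by correcting the gradient directly.

**Proposition 6.1.** *Let $p\ge2$, $0<\sigma(\theta)<\infty$ and $\lambda=\sqrt{p/n}/\sigma(\theta)$. For a universal constant $C$,*
$$\widehat G(\theta)=\frac1n\sum_{i\in[n]}\frac{\nabla\omega_\theta(y_i)\,r_i}{1+\lambda|\nabla\omega_\theta(y_i)|}\qquad\text{satisfies}\qquad\mathbb E\big[|\widehat G(\theta)-\nabla\mu(\theta)|^p\big]^{1/p}\le C\sigma(\theta)\sqrt{\frac pn}.$$

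With one parameter, integrating $\widehat G$ gives an objective with this derivative. With three parameters, no objective comes close.

**Theorem 6.1.** *Let $p>2$ and $n\ge130$. There is a $C^\infty$ family $(P_\theta)_{\theta\in\mathbb R^3}$ on a finite space, with weights in $[1/2,3/2]$, with the following property. For every estimator $\widehat\mu(\theta)$ that is continuously differentiable in $\theta$, there are deterministic rewards and a parameter $\theta$ such that*
$$\mathbb E\big[|\nabla\widehat\mu(\theta)-\nabla\mu(\theta)|^p\big]^{1/p}>\frac{\sigma(\theta)}{12}.$$

The worst-case relative error thus jumps from $n^{-1/2}$ at $p=2$ to a constant at every $p>2$. Correcting the gradient is strictly more powerful than differentiating a corrected objective.

## 7 Related Works

Truncation [2, 3], the harmonic correction [1], implicit exploration [4], logarithmic smoothing [5] and self-normalization [6] come with bounds on policy values. Montenegro et al. [7] apply the harmonic correction to gradient estimates under regularity assumptions on the score. These results are compatible with ours, because they are not stated at the scale of the increment. The anticoncentration bound of [1], modeled on Catoni's [8], concerns vanilla IS only.

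In robust statistics, risk estimates are either minimized directly [15] or replaced by pairwise comparisons [16, 17]. Theorem 3.2 identifies a guarantee that only the second approach can provide. Bartl and Mendelson [18] obtain uniform bounds by adding subgaussian estimates along the links of a chaining. Theorem 3.1 shows that this control of the links cannot be extended to all pairs.

The multivariate bounds of Lugosi and Mendelson [10, 11] hold in all directions at once, and cost $\sqrt d$ in the isotropic case. Other known barriers concern several confidence levels at once [9] or affine equivariance [19]. Our lower bounds fix the confidence level and assume no equivariance. For a fixed direction and an unrestricted estimator, we know of no earlier lower bound beyond the one-dimensional one.

| Estimator | Deviation of a fixed increment, in standard errors | One objective? |
|---|---|---|
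| Vanilla IS | $\delta^{-1/2}$ | yes |
| Separate correction for each pair | $\sqrt L$ | no |
| Subgaussian mean vector [10] | $\sqrt d+\sqrt L$ | yes |
| Norm thresholding, as in [12] | $d^{1/4}\sqrt L$ | yes |
| Matrix harmonic, for $\delta\le1/(e\sqrt d)$ | $\sqrt L+\big(dL/\log(e+d/L)\big)^{1/4}$ (optimal) | yes |

Table 2: Orders of deviation at confidence $1-\delta$. For the fourth row, thresholding $|\phi|$ at $R$ gives bias at most $\sqrt d/R$ and a Bernstein term of order $RL/n$.

Reweighting samples under a spectral constraint is an established technique. Lemma A.5 adapts the counting and Gaussian rounding arguments of [13, 14]. The lower bounds compare the edges of a hypercube with its diagonals, an idea that goes back to Enflo [20]. A fourth root of the dimension also arises from a hypercube construction in Lipschitz extension theory [21].

## 8 Discussion and Conclusions

The value of a policy can be estimated with subgaussian error by a differentiable objective, but this accuracy does not pass to increments or gradients. We have determined the optimal tail of the increments and shown that vanilla IS and a matrix harmonic correction together attain it.

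We have not optimized the constants, and three questions remain open:

- For rankings with $u\le d^{1/4}$, the optimal tail lies between orders $u^{-4}$ and $u^{-2}$.
- Theorem 6.1 does not cover two parameters.
- A nonlinear class may have a large linear dimension and a small metric entropy. The optimal tail as a function of the entropy is unknown.

# Appendix

# A Proofs and Derivations

## A.1 Proofs of Section 3

Throughout, $C_0=3\cdot10^5$.

**The instance.** Fix $K\ge1$, $n\ge130K^2$ and $\nu\in(0,1/4]$. Set
$$m=\lceil64K^2/\nu\rceil,\qquad\Lambda=m\nu\in[64K^2,65K^2].$$
Each context $x\in[m]$ has probability $\nu/n$, and context $0$ has probability $1-\Lambda/n$. The behavioral policy is uniform on the actions $a\in\{\pm1\}$. The reward is $a\,g_x$, where $g_0=1$ and $g\in\{\pm1\}^m$ is unknown.

For $z\in[-1,1]^m$ and $t\in[0,\Lambda/2]$, the target $(z,t)$ has weights
$$\omega(x,a)=1+\frac{az_x}2\quad(x\in[m]),\qquad\omega(0,a)=1+\frac{at}{n-\Lambda}.$$
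They lie in $[1/2,3/2]$, since $n\ge2\Lambda$. The rescaled value is
$$V(z,t):=n\mu(z,t)=\frac\nu2\sum_{x\in[m]}z_xg_x+t .$$
If $z,z'\in\{\pm1\}^m$ differ in $h$ coordinates, then $(n\,\mathrm{se})^2=\nu h+(t-t')^2/(n-\Lambda)$. Hence
$$|V(z,t)-V(z',t)|\le\nu h,\qquad nK\,\mathrm{se}\big((z,t),(z',t')\big)\le K\sqrt{\nu h}+\frac{|t-t'|}8.\tag{1}$$
Note also that $V(g,t)-V(-g,t)=\Lambda$ and $K\sqrt\Lambda\le\Lambda/8$.

**The path.** Draw $g$ uniformly. Let $\mathcal D$ consist of the data and the internal randomness of the procedure. Let $S\subseteq[m]$ be the set of rare contexts that appear in the data, and put $s=|S|$. Given $\mathcal D$, the signs $g_x$ for $x\notin S$ are independent and uniform.

Order $S$ uniformly at random. Start from $z^0=-g$, and obtain $z^i$ by flipping the first $i$ coordinates in this order. The endpoint $z^s$ equals $g$ on $S$ and $-g$ elsewhere.

The path depends on the data, so a guarantee for fixed pairs does not apply to its steps. Call a random pair of targets *oblivious* if it is a function of $g$ and of variables independent of $(g,\mathcal D)$. By conditioning, a guarantee for all rewards and all fixed pairs holds for oblivious pairs.

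We use the following oblivious pairs. Draw $\rho$ uniformly on $[0,1]$. Given $\rho$, draw independent signs $\epsilon_x$ equal to $+1$ with probability $\rho$, and set $\zeta_x=\epsilon_xg_x$. For $B\subseteq[m]$:

- $\zeta^{B,\pm}$ equals $\zeta$ outside $B$ and $\pm g$ on $B$;
- $\zeta\oplus B$ is $\zeta$ with the coordinates in $B$ flipped.

**Lemma A.1.**

*(i) The event $G=\{\Lambda/2\le s\le2\Lambda\}$ has probability at least $8/9$.*

*(ii) Given $\mathcal D$, the pairs $(g,z^s)$ and $(z^s,g)$ have the same law.*

*(iii) Let $B$ be an independent uniform subset of $[m]$ of size $b$. Let $E_i$ be the event that $B\subseteq S$ and that exactly $i$ of the signs $(\epsilon_x)_{x\in S\setminus B}$ are positive. For $1\le b\le s$ and $0\le i\le s-b$,*
$$\mathbb P(E_i\mid\mathcal D)=\frac{\binom sb}{(s-b+1)\binom mb}.$$
*The law of $(\zeta^{B,-},\zeta^{B,+})$ given $\mathcal D$ and $E_i$ is the law of $(z^i,z^{i+b})$ given $\mathcal D$.*

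*Proof.* (i) We have $\mathbb Es=m(1-(1-\nu/n)^n)\in[7\Lambda/8,\Lambda]$. The events $\{x\in S\}$ are negatively correlated, so $\operatorname{Var}s\le\Lambda$. Chebyshev's inequality gives $\mathbb P(G^c)\le64/(9\Lambda)\le1/9$.

(ii) Negating $g$ outside $S$ preserves its conditional law and swaps $g$ with $z^s$.

(iii) The probability that $B\subseteq S$ is $\binom sb/\binom mb$. Given such a $B$, each $i$-element subset of $S\setminus B$ is the set of positive signs in $S\setminus B$ with probability
$$\int_0^1\rho^i(1-\rho)^{s-b-i}\,\mathrm d\rho=\frac1{(s-b+1)\binom{s-b}i}.$$
This gives the formula. On $E_i$, the positive set and $B$ form a uniform pair of disjoint subsets of $S$ of sizes $i$ and $b$. So do the first $i$ and the next $b$ elements of the random order. Outside $S$, the two vectors of either pair share a uniform sign pattern that is independent of these sets. ∎

For $b=1$, each $E_i$ has conditional probability $1/m$. Thus, for every nonnegative symmetric function $F$, possibly depending on $\mathcal D$,
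$$\mathbb E\Big[\sum_{i<s}F(z^i,z^{i+1})\,\Big|\,\mathcal D\Big]=\sum_{x\in S}\mathbb E\big[F(\zeta,\zeta\oplus\{x\})\mid\mathcal D\big].\tag{2}$$

For an integer $1\le k\le K^2$, let $\nu_k$ be the integer power of $4$ in the interval
$$\Big(\frac{k}{4096K^2},\ \frac{k}{1024K^2}\Big].$$
With $\nu=\nu_k$, the targets have dimension at most $m+1\le C_0K^4/k$.

**Lemma A.2.** *Let $\nu=\nu_1$. Suppose that an estimator satisfies $\mathbb P(\mathrm{err}>K\,\mathrm{se})\le\delta$ for every $g$ and every pair of targets in $\{\pm1\}^m\times\{0\}$. Then $\delta\ge1/(C_0K^2)$.*

*Proof.* Write $\widehat V(z)=n\widehat\mu(z,0)$ and $\Delta_i=|\widehat V(z^{i+1})-\widehat V(z^i)|$. For an integer $1\le h\le1/(4\nu)$, let $N_h$ be the number of $i<s$ with $\Delta_i>4K\sqrt{\nu h}$. We first show that
$$\mathbb E[N_h\mathbf 1_G]\le3\delta m/h.\tag{3}$$

Call $(z,z')$ *bad* if $|\widehat V(z)-\widehat V(z')|>2K\sqrt{\nu h}$. Since $\nu h\le K\sqrt{\nu h}$, (1) shows that an oblivious pair differing in at most $h$ coordinates is bad with probability at most $\delta$. For $b\le h$, let $p_b$ be the probability, given $\mathcal D$, that $(\zeta,\zeta\oplus B)$ is bad, where $B$ is a uniform subset of $[m]$ of size $b$. Then $\mathbb Ep_b\le\delta$.

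Fix $\mathcal D$ in $G$, so that $s/m\le2\nu\le1/(2h)$. Let $B'$ be a uniform subset of $[m]\setminus S$ of size $h-1$, and let $x\in S$. If $|\widehat V(\zeta)-\widehat V(\zeta\oplus\{x\})|>4K\sqrt{\nu h}$, then one of the pairs
$$(\zeta,\ \zeta\oplus B'),\qquad(\zeta\oplus B',\ \zeta\oplus\{x\})$$
is bad.

A uniform subset of $[m]$ of size $h-1$ avoids $S$ with probability at least $1/2$. Hence the first pair is bad with probability at most $2p_{h-1}$. Summing over $x\in S$ gives at most $2sp_{h-1}\le(m/h)p_{h-1}$.

Given $\mathcal D$ and $B'$, the vectors $\zeta\oplus B'$ and $\zeta$ have the same law, because $B'$ is unobserved. The second pair therefore has the law of $(\zeta,\zeta\oplus(B'\cup\{x\}))$. A uniform subset of size $h$ meets $S$ exactly in $\{x\}$ with probability at least
$$\frac hm\Big(1-(h-1)\frac{s-1}{m-1}\Big)\ge\frac h{2m}.$$
These events are disjoint for distinct $x$. So the probabilities that the second pair is bad sum to at most $(2m/h)p_h$. Now (2) gives (3).

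Write $1/(4\nu)=4^R$. Since $4K\sqrt\nu\le1/8$, on $G\cap\{N_{4^R}=0\}$ we have
$$\sum_{i<s}\Delta_i\le\frac s8+H\le\frac\Lambda4+H,\qquad H=\sum_{q=0}^{R-1}\frac{2^{q+1}}8N_{4^q}.$$
By (3), $\mathbb P(G,\,N_{4^R}>0)\le12\Lambda\delta$ and $\mathbb E[H\mathbf 1_G]\le3\delta m/2$. Markov's inequality gives $\mathbb P(G,\,H>\Lambda/4)\le6\delta/\nu$.

The pair $(g,-g)$ is oblivious, so $\widehat V(g)-\widehat V(-g)\ge7\Lambda/8$ except with probability $\delta$. On $G$ and outside all these exceptional events,
$$\widehat V(z^s)\le\widehat V(-g)+\Lambda/2<\widehat V(g).$$
By Lemma A.1(ii), the event $\widehat V(z^s)<\widehat V(g)$ has probability at most $1/2$. Therefore
$$\frac12\le\frac19+\Big(1+12\Lambda+\frac6\nu\Big)\delta\le\frac19+25357K^2\delta,$$
which proves the claim. ∎

**Lemma A.3.** *Let $1\le k\le K^2$ be an integer and $\nu=\nu_k$. Suppose that a ranking satisfies $\mathbb P(P\not\succ P')\le\delta$ whenever $\mu(P)-\mu(P')>K\,\mathrm{se}(P,P')$. This is required for every $g$ and all targets $(z,t)$ with $z\in\{\pm1\}^m$ and $t$ a multiple of $\gamma=k/16$. Then*
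$$\delta\ge\Big(\frac k{C_0K^2}\Big)^{2k}.$$

*Proof.* Let $J=\lceil2\Lambda/k\rceil\le3\Lambda/k$, so that $2J\gamma\le3\Lambda/8$. By (1), the hypothesis applies to two kinds of comparison.

- *Long comparisons* $(g,t)\succ(-g,t+\ell\gamma)$, with $1\le\ell\le J$. The gap in $V$ is at least $13\Lambda/16$, while $nK\,\mathrm{se}\le\Lambda/8+3\Lambda/128$.
- *Short comparisons* $(z,t+\gamma)\succ(z',t)$, where $z$ and $z'$ differ in at most $k$ coordinates. For every $g$, the gap is at least $k/16-k/1024$, while $nK\,\mathrm{se}\le k/32+k/128$.

Draw $t_0$ independently and uniformly from $\gamma\{0,\dots,J-1\}$. On $G$, let $\ell=\lceil s/k\rceil\le J$ and define
$$R_q=\big(z^{\min\{qk,s\}},\ t_0+(\ell-q)\gamma\big),\qquad q=0,\dots,\ell.$$
Consider the chain
$$(g,t_0)\succ R_0\succ R_1\succ\dots\succ R_\ell=(z^s,t_0).\tag{4}$$
Its first comparison is long. A union bound over the values of $\ell$ bounds its failure probability by $J\delta$.

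For $1\le b\le k$, let $p_b$ be the probability, given $\mathcal D$, that
$$(\zeta^{B,-},t+\gamma)\not\succ(\zeta^{B,+},t).$$
Here $B$ is a uniform subset of size $b$, and $t$ is uniform on $\gamma\{0,\dots,2J-1\}$. This short comparison is oblivious, so $\mathbb Ep_b\le\delta$.

Each remaining comparison in (4) has the form $(z^i,t+\gamma)\succ(z^{i+b},t)$, with distinct values of $i$. Given $\mathcal D$, its $t$ is independent of the path and uniform on $J$ of the $2J$ grid points. The events $E_i$ of Lemma A.1(iii) are disjoint. Hence, on $G$, the conditional failure probabilities of the comparisons with a given $b$ sum to at most
$$2(s-b+1)\frac{\binom mb}{\binom sb}\,p_b\le4\Lambda\Big(\frac{em}s\Big)^bp_b\le4\Lambda\Big(\frac6\nu\Big)^bp_b .$$
Summing over $b$ and taking expectations gives at most $8\Lambda(6/\nu)^k\delta$.

If (4) holds, transitivity gives $(g,t_0)\succ(z^s,t_0)$. By Lemma A.1(ii), this has probability at most $1/2$. Since $J\le\Lambda(6/\nu)^k$,
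$$\frac12\le\frac19+9\Lambda\Big(\frac6\nu\Big)^k\delta,\qquad\text{so}\qquad\frac1\delta\le1560K^2\Big(\frac{24576K^2}k\Big)^k.$$
Finally, $1560K^2\le(C_0K^2/k)^k$, because the right-hand side increases with $k$ on $[1,K^2]$. ∎

**Lemma A.4.** *Let $K\ge1$ and $n\ge4K^2$. There are two targets whose values always differ by more than $K\,\mathrm{se}$, and for which every ranking fails, for some reward, with probability at least $\frac12e^{-4K^2}$.*

*Proof.* Use the same bandit with $m=1$, $\nu=\Lambda=2K^2$ and the targets $(\pm1,0)$. Their gap in $V$ is $2K^2$, and $nK\,\mathrm{se}=\sqrt2K^2$. The rare context is absent with probability $(1-2K^2/n)^n\ge e^{-4K^2}$. On this event, $g_1$ is independent of $\mathcal D$, so the ranking fails with conditional probability at least $1/2$. ∎

*Proof of Theorems 3.1 and 3.2.* Put $K=u/800\ge1$, so that $n\ge u^2\ge2C_0K^2$. If the ranking induced by an estimator fails on a pair with gap above $K\,\mathrm{se}$, then $\mathrm{err}>K\,\mathrm{se}$. Lower bounds for rankings therefore apply to estimators. Each lemma involves finitely many rewards and targets, so the largest failure probability is attained.

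*Case $d\ge C_0K^4$.* For estimators, Lemma A.2 gives probability at least $1/(C_0K^2)\ge1/(eu^2)\ge T_d(u)$. For rankings, Lemma A.3 with $k=1$ gives at least $(eu^2)^{-2}$.

*Case $2C_0K^2\le d<C_0K^4$.* Take $k=\lceil C_0K^4/d\rceil\le2C_0K^4/d\le K^2$. The class has dimension at most $d$, and $j_d(u)\ge\min\{u^4/d,u^2\}\ge2k$. Thus
$$T_d(u)\le\Big(\frac{2k}{eu^2}\Big)^{2k}\le\Big(\frac k{C_0K^2}\Big)^{2k},$$
and Lemma A.3 proves both theorems.

*Case $d<2C_0K^2$.* Here $d\le u^2$, so $T_d(u)=e^{-u^2}\le\frac12e^{-4K^2}$. Lemma A.4 proves both theorems. ∎

**Remark A.1.** In Lemma A.2, condition every target on the rare contexts. This multiplies all values and standard errors by $n/\Lambda$, so the lemma remains valid. The threshold $K\,\mathrm{se}$ for distinct targets is then at least $K\sqrt\nu/\Lambda\ge1/(4160K^2)$, whatever the sample size.

## A.2 Proofs of Section 4

*Proof of Lemma 4.1.* The objective is continuous and tends to $-\infty$ as $\operatorname{tr}M\to\infty$, so a maximizer exists. Strict concavity of the logarithm makes the numbers $\varphi_i^\top M\varphi_i$ unique. The derivative in every direction $vv^\top$ is nonpositive, which is (i). The derivative in the direction $M$ vanishes, so $\sum_iw_i\varphi_i^\top M\varphi_i=\beta\operatorname{tr}M$. Since $w_i\varphi_i^\top M\varphi_i=1-w_i$, this is (ii). ∎

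## A.3 Proofs of Section 5

The only property of $\phi$ needed for the probabilistic bounds is $\mathbb E[\phi\phi^\top]\preceq I$. We use two standard facts [22, Chapters 6 and 11]. In both, the $\varphi_i$ are independent and $\eta$ ranges over a Euclidean ball.

- *Symmetrization and contraction.* If $\psi$ is $2$-Lipschitz with $\psi(0)=0$, and the $\varepsilon_i$ are independent uniform signs, then
$$\mathbb E\sup_\eta\sum_i\big(\psi(\langle\eta,\varphi_i\rangle)-\mathbb E\psi(\langle\eta,\varphi_i\rangle)\big)\le4\,\mathbb E\sup_\eta\sum_i\varepsilon_i\langle\eta,\varphi_i\rangle .$$
- *Self-bounding.* If $\psi$ is continuous with values in $[0,1]$, then $Z=\sup_\eta\sum_i\psi(\langle\eta,\varphi_i\rangle)$ satisfies $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$.

**Lemma A.5.** *Let $u\ge d^{1/4}$, $j=j_d(u)$ and $\beta=48u^2/j$. With probability at least $1-e^{-3u^2}$,*
$$W:=\sum_i(1-w_i)\le48u^2.$$

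*Proof.* Take $\psi(t)=\min\{1,t^2\}$ and $Z=\sup_{|\eta|^2\le j}\sum_i\psi(\langle\eta,\varphi_i\rangle)$. Since $j\le u^2$ and $jd\le u^4$, the first fact gives
$$\mathbb EZ\le j+4\sqrt{jd}\le5u^2.$$
By the second fact, $Z\le12u^2$ except with probability $e^{-3u^2}$. Rescaling shows that, for every $\eta\in\mathbb R^d$,
$$\sum_i\psi(\langle\eta,\varphi_i\rangle)\le Z\,(1+|\eta|^2/j).$$

With the data fixed, average this inequality over $\eta\sim\mathcal N(0,M)$. A standard normal $\xi$ has $\mathbb E\psi(\xi)\ge1/2$, and $\psi(c\xi)\ge\psi(c)\psi(\xi)$ for every $c$. On $\{Z\le12u^2\}$, we obtain
$$W\le\sum_i\min\{1,\varphi_i^\top M\varphi_i\}\le2Z\Big(1+\frac{\operatorname{tr}M}j\Big)\le24u^2+\frac W2 .$$
The last step uses Lemma 4.1(ii). ∎

*Proof of Theorem 5.1.* For $u<d^{1/4}$, Chebyshev's inequality suffices. Let $u\ge d^{1/4}$, and write $j=j_d(u)$ and $T=T_d(u)$.

For $P\ne P'$, write $\omega_P-\omega_{P'}=\|\omega_P-\omega_{P'}\|\langle v,\phi\rangle$ with $|v|=1$, and set $\xi_i=\langle v,\varphi_i\rangle r_i$. Then $\sum_i\mathbb E\xi_i^2\le1$. Split $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le1/u\}$. We have
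$$\frac{\mathrm{err}}{\mathrm{se}}=\Big|\sum_i(w_i\xi_i-\mathbb E\xi_i)\Big|\le\Big|\sum_i(\xi_i'-\mathbb E\xi_i')\Big|+\frac Wu+\sum_i\mathbb E|\xi_i''|+\sum_iw_i|\xi_i''|.$$

*First term.* The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb E\exp(\pm u\sum_i(\xi_i'-\mathbb E\xi_i'))\le e^{u^2}$. So the term is at most $4u$, except with probability $2e^{-3u^2}$.

*Second term.* By Lemma A.5, it is at most $48u$, except with probability $e^{-3u^2}$.

*Third term.* Since $|\xi_i''|\le u\xi_i^2$, it is at most $u$.

*Fourth term.* Set $\tau=u/j$, $Y_i=\min\{|\xi_i''|/\tau,1\}$ and $Y=\sum_iY_i$. Then $\mathbb EY\le j$ and $\sum_i\mathbb EY_i^2\le j^2/u^2$. Let $\alpha=\log(eu^2/j)\ge1$, so that $T=e^{-\alpha j}$. For $y\in[0,1]$, we have $e^{\alpha y}\le1+\alpha y+e^\alpha y^2$. Hence
$$\mathbb Ee^{\alpha Y}\le e^{\alpha j+ej}\le e^{4\alpha j},\qquad\mathbb P(Y>7j)\le T^3.$$
Suppose that $Y\le7j$. The indices with $|\xi_i''|\le\tau$ contribute at most $\tau Y\le7u$. There are at most $7j$ other indices. By the Cauchy–Schwarz inequality and Lemma 4.1(i), they contribute at most
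$$\Big(7j\sum_iw_i\xi_i^2\Big)^{1/2}\le\sqrt{7j\beta}\le19u.$$

The four bounds sum to $79u$. The total failure probability is at most $3e^{-3u^2}+T^3\le4T^3\le T$, because $T\le1/e$. ∎

*Proof of Corollary 5.1.* For the upper bound, apply the preceding proof with $\phi(y_i)=X_i$ and $r_i=1$. The estimator is $\frac1n\sum_iw_iX_i$, or the sample mean if $u<d^{1/4}$.

For the lower bound, take the class of Theorem 3.1 and its orthonormal basis $\phi$, padded with zeros to length $d$. The vector $X=\phi(y)r$ satisfies $\mathbb E[XX^\top]\preceq I$. Fix $P_0\in\mathcal P$ and write $\omega_P-\omega_{P_0}=\langle v_P,\phi\rangle$. Then
$$\mu(P)-\mu(P')=\langle v_P-v_{P'},\mathbb EX\rangle,\qquad\mathrm{se}(P,P')=|v_P-v_{P'}|/\sqrt n.$$
Apply Theorem 3.1 to the estimator $\widehat\mu(P)=\langle v_P,\widehat m\rangle$. ∎

## A.4 Proofs of Section 6

*Proof of Proposition 6.1.* The bias is at most $\lambda\sigma(\theta)^2$. Each summand has norm at most $1/\lambda$ and second moment at most $\sigma(\theta)^2$. For independent centered Euclidean vectors with $|X_i|\le b$, Pinelis's inequality [23] gives, with $C'$ universal,
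$$\mathbb E\Big[\Big|\sum_iX_i\Big|^p\Big]^{1/p}\le C'\Big(\sqrt{p\textstyle\sum_i\mathbb E|X_i|^2}+pb\Big).$$
The error is thus at most $\lambda\sigma(\theta)^2+C'\big(\sigma(\theta)\sqrt{p/n}+2p/(\lambda n)\big)$. Substituting $\lambda$ gives the claim. ∎

*Proof of Theorem 6.1.* Use the instance of Appendix A.1 with $K=\sqrt{n/130}$. Choose $\nu\le1/4$ so small that $2K\nu^{1/2-1/p}\le1/16$. This is possible because $p>2$.

*The family.* Choose points $\theta_z\in\mathbb R^3$, for $z\in\{\pm1\}^m$, with no four coplanar. The segments joining them meet only at endpoints. Orient each segment.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Near the segment from $\theta_z$ to $\theta_{z'}$, define
$$\mathbf z(\theta)=z+\chi\Big(\frac{\langle\theta-\theta_z,\theta_{z'}-\theta_z\rangle}{|\theta_{z'}-\theta_z|^2}\Big)(z'-z).$$
Sufficiently thin neighborhoods of two segments overlap only near a common endpoint, where the two definitions agree. Multiply by a smooth $[0,1]$-valued cutoff that is supported in these neighborhoods and equals $1$ near the segments. This gives a smooth map $\mathbf z:\mathbb R^3\to[-1,1]^m$. Let $P_\theta$ be the target $(\mathbf z(\theta),0)$.

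On each segment, $\nabla\omega_\theta(y)$ is parallel to the segment and $\chi$ is monotone. The integral of $\sigma(\theta)$ along the segment therefore equals $\|\omega_{(z,0)}-\omega_{(z',0)}\|$.

*The contradiction.* Suppose that, for all $g$ and $\theta$, the $L^p$ error of the gradient is at most $\sigma(\theta)/12\le K\sigma(\theta)/\sqrt n$. Put $\widehat V(z)=n\widehat\mu(\theta_z)$. Integrate along a segment and apply Minkowski's inequality. If $z$ and $z'$ differ in $h$ coordinates, we get
$$\mathbb E\big[|\widehat V(z)-\widehat V(z')-V(z,0)+V(z',0)|^p\big]^{1/p}\le K\sqrt{\nu h}.\tag{5}$$

Draw $g$ uniformly. By conditioning, (5) also holds for oblivious pairs. Since $K\sqrt\Lambda\le\Lambda/8$, Markov's inequality gives $\widehat V(g)-\widehat V(-g)\ge\Lambda/2$, except with probability $4^{-p}\le1/16$.

For each $x\in[m]$, (1) and (5) bound the $L^p$ norm of $\widehat V(\zeta)-\widehat V(\zeta\oplus\{x\})$ by $2K\sqrt\nu$. Also $\mathbb P(x\in S)\le\nu$. Identity (2) and Hölder's inequality give
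$$\mathbb E\sum_{i<s}|\widehat V(z^{i+1})-\widehat V(z^i)|\le m\,\nu^{1-1/p}\cdot2K\sqrt\nu\le\frac\Lambda{16}.$$
Thus $\widehat V(z^s)-\widehat V(-g)<\Lambda/2$, except with probability $1/8$. It follows that $\widehat V(g)>\widehat V(z^s)$ with probability at least $13/16$, which contradicts Lemma A.1(ii). ∎
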